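# A sharp bound for the dimension of a perfect lift of a proper cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Orlitzky and Gowda showed that a proper cone is *perfect* exactly when its Lyapunov rank is at least its dimension. We ask how many variables must be added to make a given cone perfect. A *lift* of a proper cone $K$ in $\mathbb{R}^n$, $n\ge3$, is a proper cone in $\mathbb{R}^{n+k}$ with a linear section that maps linearly onto $K$. Every $K$ has a lift of Lyapunov rank at least $k(k+1)/2+1$, and hence a perfect lift with $k=\lceil(1+\sqrt{8n-7})/2\rceil$. We prove that, for fixed $n$ and $k$, both numbers are optimal for an open dense set of cones and for the $\ell_p$-cone with all but finitely many $p$. For every $p\in[1,\infty]$ other than $2$, the smallest perfect lift of the $\ell_p$-cone has $(1+o(1))\sqrt{2n}$ additional variables.

**Keywords** Lyapunov rank · Perfect cone · Lift · $\ell_p$-cone

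## 1 Introduction

Consider a proper cone $K$ in $\mathbb{R}^n$, its dual $K^*$, and its complementarity set
$$C(K):=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\}.$$
The matrices $A$ for which $\langle Ax,s\rangle$ vanishes on $C(K)$ are called *Lyapunov-like*. They form a space $\mathrm{LL}(K)$ of dimension $\beta(K)$, the *Lyapunov rank* of $K$ [6, 14]. The cone is *perfect* if $n$ linearly independent Lyapunov-like matrices define $C(K)$ inside $K\times K^*$. In that case the optimality conditions of a conic program over $K$ form a square system.

Orlitzky and Gowda [13] proved that $K$ is perfect if and only if $\beta(K)\ge n$, and that $\beta(K)\le(n-1)^2$ for $n\ge3$. Orlitzky [12] later obtained the sharp bound $n(n-1)/2+1$. Many useful cones are far from perfect. Write $x=(x_0,\bar x)\in\mathbb{R}\times\mathbb{R}^{n-1}$ and
$$K_p^n:=\{x:\|\bar x\|_p\le x_0\}.$$
Gowda and Trott [7] showed that $\beta(K_p^n)=1$ for $n\ge3$ and $p\ne2$, and Ito and Lourenço [9] determined the full automorphism group.

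These results concern a cone in its original variables, whereas a conic program may be reformulated in more variables. As in [5], we call a proper cone $P$ in $\mathbb{R}^{n+k}$ a *lift* of $K$ if
$$K=M(P\cap L)$$
for some subspace $L$ and linear map $M:\mathbb{R}^{n+k}\to\mathbb{R}^n$. We impose no constraint qualification, and $P$ need not be semialgebraic. Let $\beta_k(K)$ be the largest Lyapunov rank of a lift in $\mathbb{R}^{n+k}$, so that $\beta_0(K)=\beta(K)$. By the criterion of [13], the number of additional variables needed for a perfect lift is
$$\kappa(K):=\min\{k:\beta_k(K)\ge n+k\}.$$

In Section 3, a short construction gives
$$\beta_k(K)\ge\frac{k(k+1)}2+1,\qquad \kappa(K)\le\kappa_n:=\left\lceil\frac{1+\sqrt{8n-7}}2\right\rceil. \tag{1}$$
Our main results show that it cannot be improved in general. For fixed $n\ge3$ and $k$, both inequalities are equalities on an open dense set of cones, and for $K_p^n$ with all but finitely many $p$ (Section 4). For every $p\ne2$ they are asymptotically equalities (Section 5). For comparison, applying [12] to a lift gives only $\beta_k(K)=O((n+k)^2)$, which excludes no perfect lift.

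The proofs turn Lyapunov-like matrices on a lift into polynomial equations for $C(K)$. Fawzi and Safey El Din [3] bounded the size of semidefinite lifts by applying Bézout's theorem to the optimality conditions, and we borrow that idea. Here the lifting cone is arbitrary, so only part of its optimality conditions is known to be algebraic.

## 2 Preliminaries

Let $P$ be a proper cone in $\mathbb{R}^N$. Then $\mathrm{LL}(P)$ is the Lie algebra of the automorphism group $\mathrm{Aut}(P)$ [6]. On $\operatorname{int}P$, define
$$F(y):=\log\int_{P^*}e^{-\langle y,z\rangle}\,dz .$$
This function is smooth, has positive definite Hessian, and tends to $+\infty$ at the boundary. It satisfies $-\nabla F(y)\in P^*$, and $F(gy)=F(y)-\log|\det g|$ for $g\in\mathrm{Aut}(P)$ [2, Section I.3]. Differentiating the last identity in $g$ gives
$$\langle Ay,-\nabla F(y)\rangle=\operatorname{trace}A\qquad(A\in\mathrm{LL}(P)). \tag{2}$$
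The Cauchy–Schwarz inequality gives $F(y)\ge\text{const}-N\log\|y\|$.

Put $\rho(P):=\max_y\dim\{Ay:A\in\mathrm{LL}(P)\}$. The maximum is attained on a dense open set of vectors $y$. The next lemma is the classical principal isotropy argument for groups of isometries. Since $\rho(P)\le N$, it contains the bound of [12].

**Lemma 1** *Let $\rho=\rho(P)$. There are an inner product on $\mathbb{R}^N$, a subspace $V$ of dimension $\rho-1$, and a Lie subalgebra $\mathfrak h\subseteq\mathrm{LL}(P)$ of dimension $\beta(P)-\rho$ whose elements are skew-adjoint with range in $V$. In particular, $\beta(P)\le\rho(\rho-1)/2+1$.*

*Proof* Choose $y\in\operatorname{int}P$ such that $\mathrm{LL}(P)y$ has a basis $A_1y,\dots,A_\rho y$, and let $\mathfrak h=\{A\in\mathrm{LL}(P):Ay=0\}$. For $A\in\mathfrak h$, the maps $e^{tA}$ fix $y$ and change $F$ by constants. Thus $A$ is skew-adjoint for the inner product $\nabla^2F(y)$, and its range is orthogonal to $y$.

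For any $u$ and any $\varepsilon\ne0$, the vectors $A_i(y+\varepsilon u)$ together with $Au=A(y+\varepsilon u)/\varepsilon$ are dependent, by the definition of $\rho$. Letting $\varepsilon\to0$ gives $Au\in\mathrm{LL}(P)y$. As $y\in\mathrm{LL}(P)y$, we may take $V=\mathrm{LL}(P)y\cap y^\perp$. Finally, $\beta(P)\le\rho+(\rho-1)(\rho-2)/2=\rho(\rho-1)/2+1$. □

The dimension and degree of a constructible set $X\subseteq\mathbb{C}^d$ are those of its Zariski closure $\overline X$. The degree is the sum of the degrees of all irreducible components. "Generic" means outside a proper algebraic subset. We use three standard facts; for the first two, see [8].

- **(A1)** Affine maps increase neither dimension nor degree. For algebraic sets, $\deg(X\cap Y)\le\deg X\cdot\deg Y$.
- **(A2)** An algebraic set of degree $D$ is the common zero set of polynomials of degree at most $D$.
- **(A3)** Given a linear surjection $\varphi:\mathbb{C}^d\to\mathbb{C}^m$, write $X_\ell:=X\cap\varphi^{-1}(\ell)$. For generic $\ell$, we have $\dim X_\ell\le\dim X-m$ and $\overline{X_\ell}=(\overline X)_\ell$. Both assertions follow from the theorem on dimensions of fibers.

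**Lemma 2** *Let $X\subseteq\mathbb{C}^d$ be a Zariski-open subset of the zero set of $r$ polynomials of degree at most two, with $\dim X\le d-r$. Then $\deg X\le2^r$. If the polynomials become affine once a certain set of $\gamma\le r$ coordinates is fixed, then $\deg X\le2^\gamma\binom r\gamma$.*

*Proof* Every component of $X$ has dimension exactly $d-r$. A generic $r$-dimensional affine subspace therefore meets $X$ in $\deg X$ points, each an isolated solution of the restricted system. Bézout's theorem gives the first bound.

For the second, parametrize the subspace by the $\gamma$ distinguished coordinates and $r-\gamma$ others. The restricted polynomials have degree at most two in the first group and at most one in the second. By the bihomogeneous Bézout theorem [11], the number of isolated solutions is at most the coefficient of $\sigma^\gamma\tau^{r-\gamma}$ in $(2\sigma+\tau)^r$. □

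## 3 Perfect lifts

Rotations of a Euclidean block of variables are a known source of nonhomogeneous perfect cones [10]. A similar device, with hyperbolic rotations included, applies to any cone.

**Theorem 1** *Every proper cone $K$ in $\mathbb{R}^n$ with $n\ge2$ satisfies (1) for all $k\ge0$.*

*Proof* In suitable coordinates, $K=\{x:g(\bar x)\le x_0\}$, where $g$ is the gauge of a convex body with the origin in its interior. Define
$$P:=\left\{(x,\xi)\in\mathbb{R}^n\times\mathbb{R}^k:\sqrt{g(\bar x)^2+\|\xi\|_2^2}\le x_0\right\}.$$
This is a proper cone, and $K$ is its section $\xi=0$. The identity component of the Lorentz group $O(1,k)$, acting on $(x_0,\xi)$, preserves $P$. So do the positive scalars. Hence $\beta(P)\ge k(k+1)/2+1$. This number is at least $n+k$ exactly when $k(k-1)\ge2(n-1)$, that is, when $k\ge\kappa_n$. □

## 4 A sharp upper bound for $\beta_k(K)$

We measure the distance between two proper cones by the Hausdorff distance between their intersections with the unit ball. For $1<p<\infty$, let $\nu(p)$ be the numerator of $p$ in lowest terms, with $\nu(p)=\infty$ for irrational $p$. Only finitely many $p>1$ have $\nu(p)$ below a given bound.

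**Theorem 2** *Let $n\ge3$ and $k\ge0$. There is an open dense set $\mathcal U_{n,k}$ of proper cones in $\mathbb{R}^n$, containing $K_p^n$ whenever $1<p<\infty$ and $\nu(p)>2^{k+3}$, with the following property. If $K\in\mathcal U_{n,k}$, then every lift $P\subseteq\mathbb{R}^{n+k}$ of $K$ has $\rho(P)\le k+1$, and*
$$\beta_k(K)=\frac{k(k+1)}2+1 .$$

Two lemmas are needed. The first produces equations for $C(K)$ from a lift, and the second shows that $C(K_p^n)$ has few equations.

Let $K=M(P\cap L)$ with $P\subseteq\mathbb{R}^N$ and $N=n+k$. Note that $M(L)=\mathbb{R}^n$. Fix $A_1,\dots,A_r\in\mathrm{LL}(P)$ and a nonempty Zariski-open set $\Omega\subseteq\mathbb{C}^N$ on which $A_1y,\dots,A_ry$ are linearly independent. Given vectors $a,b$ and a point
$$(u,v,s,\delta,t)\in L_{\mathbb C}\times(L^\perp)_{\mathbb C}\times\mathbb{C}^n\times\mathbb{C}^2\cong\mathbb{C}^{N+n+2},$$
we write
$$x=Mu,\qquad y=u+ta,\qquad z=M^Ts+v+\delta b .$$
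Let $X=X(a,b)$ be the set of points that satisfy
$$\delta t\ne0,\qquad y\in\Omega,\qquad z^TA_iy=t\operatorname{trace}A_i\quad(i=1,\dots,r). \tag{3}$$

**Lemma 3** *There are $a,b\in\mathbb{R}^N$ with $\dim X\le N+n+2-r$, and an algebraic set $Z\subseteq\mathbb{C}^{2n}$ containing $C(K)$, such that the following hold.*

*(i) $\dim Z\le2n+k-r$ and $\deg Z\le\deg X\le2^r$.*

*(ii) Let $\varphi(x,s)$ be either $\bar x$ or $\bar s$, and suppose that $r\ge\gamma:=k+3$. Then $\deg Z_\ell\le2^\gamma\binom r\gamma$ for generic $\ell\in\mathbb{C}^{n-1}$.*

*Proof* We first produce real solutions of the equations in (3). Let $a\in\operatorname{int}P$ and $b\in\operatorname{int}P^*$. For $w\in\mathbb{R}^n$ and $\delta,t>0$, minimize
$$\tfrac12\|Mu-w\|^2+\delta\langle b,u\rangle+tF(u+ta)$$
over those $u\in L$ with $u+ta\in\operatorname{int}P$. The point $u=0$ is feasible. The objective is strictly convex and tends to $+\infty$ both at the boundary and at infinity, so there is a unique minimizer $u$.

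Put $s=Mu-w$. Stationarity says that, for some $v\in L^\perp$,
$$z=M^Ts+v+\delta b=-t\nabla F(y)\in P^*. \tag{4}$$
By (2), the equations in (3) hold. Taking $A=I$ in (2) also gives $\langle y,z\rangle=tN$.

*Choice of $a$ and $b$.* Fix $(w,\delta,t)$. By (4), every pair $(a,b)$ whose minimizer has $y\notin\Omega$ lies in the image of $(\operatorname{int}P\setminus\Omega)\times L\times L^\perp$ under
$$(y,u,v)\mapsto\left(\frac{y-u}t,\ \frac{-t\nabla F(y)-M^T(Mu-w)-v}{\delta}\right).$$
This is the image of a null set under a smooth map between manifolds of dimension $2N$, so it is null. Hence, for almost every $(a,b)$, we have $y\in\Omega$ for all rational $(w,\delta,t)$ with $\delta,t>0$.

Now let $a$ and $b$ vary over $\mathbb{C}^N$ in (3). As $\delta t\ne0$, we can use $(y,z)$ as coordinates in place of $(a,b)$. The equations are then $r$ independent affine conditions on $z$, so the total solution set has dimension $(N+n+2)+2N-r$. By (A3), $\dim X(a,b)\le N+n+2-r$ for generic $(a,b)$, and thus for almost every real pair. Fix $(a,b)\in\operatorname{int}P\times\operatorname{int}P^*$ with both properties.

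*Definition of $Z$.* Let $Y_2$ be the Zariski closure of the image of $X$ under the linear map $(u,v,s,\delta,t)\mapsto(x,s,\delta,t)$, and set
$$Y_1:=\overline{Y_2\cap\{t=0,\ \delta\ne0\}},\qquad Z:=Y_1\cap\{\delta=0\}.$$
We regard $Z$ as a subset of $\mathbb{C}^{2n}$. No component of $Y_2$ lies in $\{t=0\}$, and no component of $Y_1$ lies in $\{\delta=0\}$. Therefore $\dim Z\le\dim X-2\le2n+k-r$. By (A1), none of these operations increases the degree. Together with Lemma 2, this proves (i).

*The inclusion $C(K)\subseteq Z$.* Let $w$ be rational and let $x^*=\Pi_Kw$ be its nearest point in $K$. Write $x^*=Mu^*$ with $u^*\in P\cap L$, and consider the minimizers for rational $\delta,t>0$. Since $z\in P^*$ and $u^*+ta\in P$, we have $\langle z,u-u^*\rangle\le\langle z,y\rangle=tN$. By (4), this reads
$$\langle Mu-w,\,Mu-x^*\rangle+\delta\langle b,u-u^*\rangle\le tN. \tag{5}$$
The first term is at least $-\|w-x^*\|^2/4$. So for fixed $\delta$, the quantity $\langle b,y\rangle$ stays bounded as $t\to0$, and hence so does $y\in P$.

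Along a subsequence, $u$ converges to some $u_\delta\in P\cap L$. Then $x_\delta:=Mu_\delta$ lies in $K$, and $(x_\delta,x_\delta-w,\delta,0)\in Y_1$. Pass to the limit in (5), and use $\langle b,u_\delta\rangle\ge0$ and $\langle x^*-w,x_\delta-x^*\rangle\ge0$. This gives
$$\|x_\delta-x^*\|^2\le\delta\langle b,u^*\rangle .$$
Letting $\delta\to0$ shows that $(\Pi_Kw,\Pi_Kw-w)\in Z$. By continuity, this holds for every real $w$. By Moreau's decomposition, these pairs are precisely the points of $C(K)$.

*Proof of (ii).* For generic $\ell$, (A3) shows that $Z_\ell$ arises from $X_\ell$ by the same operations that produced $Z$ from $X$. Thus $\deg Z_\ell\le\deg X_\ell$. Also by (A3), $X_\ell$ has codimension at least $r$ in the affine space $\{\varphi=\ell\}\cong\mathbb{C}^{N+3}$.

If $\bar s=\ell$, then $z$ and $t$ depend only on $(s_0,v,\delta,t)$, which are $3+\dim L^\perp\le k+3$ coordinates. If $\bar x=\ell$, then $y$ and $t$ depend only on $(u,t)$, which are $\dim L-(n-1)+1\le k+2$ coordinates. In either case, fixing a suitable set of $\gamma$ coordinates makes the equations in (3) affine, and Lemma 2 applies. □

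The set $C(K)$ always lies in the irreducible quadric
$$Q:=\{(x,s)\in\mathbb{C}^{2n}:x^Ts=0\}.$$
For $1<p<\infty$ and $1/p+1/q=1$, let
$$H:=\{\theta\in\mathbb{C}^n:e^{\theta_0}=e^{\theta_1}+\dots+e^{\theta_{n-1}}\}.$$
Define $\Phi(\theta)=(x,s)$ on $H$ by
$$x_j=e^{\theta_j/p}\quad(j\ge0),\qquad s_0=e^{\theta_0/q},\qquad s_j=-e^{\theta_j/q}\quad(j\ge1).$$
Since $(K_p^n)^*=K_q^n$, we have $\Phi(H\cap\mathbb{R}^n)\subseteq C(K_p^n)$.

**Lemma 4** *Let $n\ge3$, and let a polynomial $f$ vanish on $\Phi(U)$, where $U$ is a nonempty relatively open subset of $H\cap\mathbb{R}^n$. Then $f$ vanishes on $\Phi(H)$. If also $2\deg f<\nu(p)$, then $f$ vanishes on $Q$.*

*Proof* Coordinatewise exponentiation makes $H$ a covering space of the connected complex manifold
$$H':=\{\omega\in(\mathbb{C}\setminus\{0\})^n:\omega_0=\omega_1+\dots+\omega_{n-1}\}.$$
As $n\ge3$, for each $j$ the hyperplane $\omega_0=\omega_1+\dots+\omega_{n-1}$ has a point at which only $\omega_j$ vanishes. A small loop in $H'$ around $\{\omega_j=0\}$ near that point adds $2\pi\mathrm i$ to $\theta_j$ and leaves the other coordinates unchanged. Hence $H$ is connected.

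Near a point of $U$, the variables $\theta_1,\dots,\theta_{n-1}$ are holomorphic coordinates, and $f\circ\Phi$ vanishes when they are real. By the identity theorem, it vanishes on all of $H$.

Now let $D=\deg f$, fix $\omega\in H'$, and choose $\theta\in H$ above it. The polynomial
$$(x_0\cdots x_{n-1})^D\,f\!\left(x,\ \frac{\omega_0}{x_0},-\frac{\omega_1}{x_1},\dots,-\frac{\omega_{n-1}}{x_{n-1}}\right)$$
has degree at most $2D$ in each $x_j$. It vanishes whenever $x_j=e^{(\theta_j+2\pi\mathrm i m_j)/p}$ for integers $m_0,\dots,m_{n-1}$. These points form a product of sets of size $\nu(p)>2D$, so the polynomial is zero. As $\omega$ was arbitrary, $f$ vanishes at every point of $Q$ with nonzero coordinates, and therefore on $Q$. □

*Proof of Theorem 2* Put $D=2^{k+2}$. Let $\mathcal U_{n,k}$ consist of the proper cones $K$ such that every polynomial of degree at most $D$ vanishing on $C(K)$ also vanishes on $Q$. This set is invariant under linear isomorphisms. By Lemma 4, it contains $K_p^n$ when $\nu(p)>2^{k+3}$.

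Let $K\in\mathcal U_{n,k}$, and suppose that a lift $P\subseteq\mathbb{R}^{n+k}$ has $\rho(P)\ge k+2$. Lemma 3 with $r=k+2$ gives $Z\supseteq C(K)$ with $\dim Z\le2n-2<\dim Q$ and $\deg Z\le D$. By (A2), some polynomial of degree at most $D$ vanishes on $Z$ but not on $Q$, a contradiction. So $\rho(P)\le k+1$, and Lemma 1 gives $\beta(P)\le k(k+1)/2+1$. By Theorem 1, this value is attained.

To see that $\mathcal U_{n,k}$ is open, consider the finite-dimensional space of polynomials of degree at most $D$, modulo those vanishing on $Q$. A cone $K$ belongs to $\mathcal U_{n,k}$ exactly when the linear equations
$$f(\Pi_Kw,\Pi_Kw-w)=0\qquad(w\in\mathbb{R}^n)$$
have only the zero solution in that space. In that case finitely many of them already have full rank. Since $\Pi_Kw$ is continuous in $K$, they keep full rank for nearby cones.

For density, we may assume that $K$ is generated by $\{1\}\times B$, where $B$ is a convex body with $0\in\operatorname{int}B$. Fix an irrational $p>1$ and let $\tau_0=\max_{\bar x\in B}\|\bar x\|_p$. For $0<\tau<\tau_0$, let $K_\tau$ be generated by $\{1\}\times\{\bar x\in B:\|\bar x\|_p\le\tau\}$. Then $K_\tau\to K$ as $\tau\to\tau_0$.

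The sphere $\|\bar x\|_p=\tau$ meets $\operatorname{int}B$ at a point with nonzero coordinates. After rescaling $\bar x$ and changing signs, $K_\tau$ is therefore contained in $K_p^n$ and agrees with it near a boundary point with positive coordinates. Thus $C(K_\tau)$ contains a set $\Phi(U)$ as in Lemma 4, and $K_\tau\in\mathcal U_{n,k}$. □

**Corollary 1** *Let $n\ge3$. Then $\kappa(K)=\kappa_n$ for all $K$ in an open dense set of proper cones in $\mathbb{R}^n$. This set contains $K_p^n$ whenever $1<p<\infty$ and $\nu(p)>2^{\kappa_n+2}$.*

*Proof* If $K\in\bigcap_{k<\kappa_n}\mathcal U_{n,k}$, then $\beta_k(K)=k(k+1)/2+1<n+k$ for every $k<\kappa_n$. □

Being open and dense, this set also contains polyhedral cones with rational generators.

**Remark 1** For irrational $p>1$, Theorem 2 applies to $K_p^n$ for all $k$ at once. Every lift $P$, however large, then satisfies
$$\dim P-\rho(P)\ge n-1 .$$
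The left side is zero for a homogeneous cone and is subadditive under products. It is at most one for a power cone $\{|x_3|\le x_1^\alpha x_2^{1-\alpha}\}$, because of its diagonal automorphisms. So a lift of $K_p^n$ that is a product of such power cones and arbitrary homogeneous cones needs at least $n-1$ power cones. The usual formulation [1, Lemma 8] uses exactly that many.

## 5 The $\ell_p$-cones with $p\ne2$

For fixed rational $p$, Theorem 2 covers only finitely many $k$. Nevertheless, the construction of Section 3 is asymptotically optimal for every $\ell_p$-cone except the Lorentz cone.

**Theorem 3** *Let $n\ge3$ and $p\in[1,\infty]$ with $p\ne2$. Every lift $P\subseteq\mathbb{R}^{n+k}$ of $K_p^n$ has $\rho(P)<6(k+3)$. Moreover,*
$$\beta_k(K_p^n)=\left(\tfrac12+o(1)\right)k^2\quad(k\to\infty),\qquad \kappa(K_p^n)=(1+o(1))\sqrt{2n}\quad(n\to\infty).$$
*The first estimate is uniform in $n$ and $p$, and the second is uniform in $p$.*

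The proof needs a lower bound on degrees that grows with the codimension.

**Lemma 5** *With $n$ and $p$ as in Theorem 3, let $Z\supseteq C(K_p^n)$ be an algebraic set of dimension at most $2n+k-r$. Put $\varphi=\bar s$ if $p>2$, and $\varphi=\bar x$ if $p<2$. Then, for a Zariski-dense set of $\ell$,*
$$\deg Z\ge\deg Z_\ell\ge2^{r-k-2}.$$

*Proof* Call a product of $n-1$ two-point subsets of $\mathbb{C}$ a *grid*. An algebraic set $Y\subseteq\mathbb{C}^{n-1}$ contains at most $2^{\dim Y}\deg Y$ points of a grid. Indeed, a grid is defined by $n-1$ univariate quadratics. On an irreducible component of positive dimension, one of them does not vanish identically. Intersecting with its zero set lowers the dimension and at most doubles the degree, so the claim follows by induction.

Suppose that $2<p<\infty$. Choose real $\theta_1,\dots,\theta_{n-1}$ with $e^{\theta_1}>\sum_{j\ge2}e^{\theta_j}$, and put $\ell_j=-e^{\theta_j/q}$. These vectors $\ell$ fill an open subset of $\mathbb{R}^{n-1}$. For $\varepsilon\in\{0,1\}^{n-1}$, let $\theta'_j=\theta_j+2\pi\mathrm i q\varepsilon_j$. The sum $\sum_{j\ge1}e^{\theta'_j}$ is nonzero because its first term dominates, so $\theta'$ extends to a point of $H$. By Lemma 4, $\Phi(\theta')\in Z$. This point has
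$$\bar s=\ell,\qquad x_j=e^{\theta_j/p}\,e^{2\pi\mathrm i(q-1)\varepsilon_j}\quad(j\ge1).$$
As $0<q-1<1$, the image of $Z_\ell$ under $(x,s)\mapsto\bar x$ contains a grid.

If $p=\infty$, take $x=(1,\varepsilon)$ with $\varepsilon\in\{\pm1\}^{n-1}$. The vectors complementary to $x$ form a set with nonempty interior in $x^\perp$. So $Z$ contains $(x,s)$ whenever $x^Ts=0$, and the image of every $Z_\ell$ again contains a grid.

For generic $\ell$, we have $\dim Z_\ell\le n+1+k-r$. Hence, in both cases,
$$2^{n-1}\le2^{n+1+k-r}\deg Z_\ell .$$
Also $\deg Z_\ell\le\deg Z$ by (A1). For $p<2$, exchange the roles of $(x,p)$ and $(s,q)$. □

*Proof of Theorem 3* Let $P\subseteq\mathbb{R}^N$, $N=n+k$, be a lift of $K_p^n$, and put $\gamma=k+3$. If $\rho(P)\ge6\gamma$, then Lemmas 3(ii) and 5 with $r=6\gamma$ give
$$2^{5\gamma+1}\le2^\gamma\binom{6\gamma}{\gamma}\le2^\gamma\left(\frac{6^6}{5^5}\right)^\gamma<2^{5\gamma},$$
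which is absurd. So $\rho(P)<6(k+3)$, and Lemma 1 gives
$$\beta(P)\le18(k+3)^2. \tag{6}$$

To improve the constant, fix $\eta\in(0,1)$ and let $k$ be large in terms of $\eta$ alone. Take $\mathfrak h$ and $V$ from Lemma 1, so that $\dim V<\rho(P)\le7k$.

*Reduction to large classical factors.* As a subalgebra of $\mathfrak{so}(V)$, the algebra $\mathfrak h$ is the direct sum of its center and compact simple ideals, of total rank at most $7k/2$. A simple algebra of rank $l$ has dimension at most $4l^2$. If $\mathfrak h'$ is the sum of the simple ideals of rank at least $\eta k$, it follows that
$$\beta(P)\le\dim\mathfrak h'+14\eta k^2+7k. \tag{7}$$
We may assume $\mathfrak h'\ne0$. Its simple ideals have the form $\mathfrak{so}(m_i)$, $\mathfrak{su}(m_i)$ or $\mathfrak{sp}(m_i)$, with $m_i\ge\eta k$.

We use a standard consequence of Weyl's dimension formula [4]. For a classical simple algebra of large rank $l$, every nontrivial irreducible complex representation, other than the defining one and its dual, has dimension at least $l^2/2$. An irreducible representation on which two of our ideals act nontrivially has dimension at least $\eta^2k^2$.

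Since $\eta^2k^2/2>\dim V$, only trivial representations and defining representations of single ideals, or their duals, can occur. Thus
$$\mathbb{R}^N=W_0\oplus W,\qquad W=\bigoplus_i\mathbb F_i^{\,m_i\times l_i}\subseteq V,\qquad\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}.$$
Here $\mathfrak h'$ annihilates $W_0$, and its $i$th ideal acts on the $i$th block by left multiplication. After a linear change of coordinates, the sum is orthogonal and each block carries its standard inner product. Writing $\mu=\dim W$, we have
$$\mu\le7k,\qquad\dim\mathfrak h'\le\mu^2/2,\qquad\sum_il_i\le7/\eta .$$
In particular, $l_i<m_i$.

*A smaller degree bound.* Consider the maps that vanish on $W_0$ and multiply each block on the right by a Hermitian matrix. Let $S_1,\dots,S_c$ be a basis for them, so that $c\le2\sum_il_i^2\le98/\eta^2$.

Suppose that the blocks $Y_i$ of $y\in\mathbb{R}^N$ have full column rank. Since $l_i<m_i$, the orbit of $y$ under the connected group of $\mathfrak h'$ consists of the points with the same $W_0$-component and the same Gram matrices $Y_i^*Y_i$. The vectors $S_jy$ are independent, and the normal space of the orbit is $W_0\oplus\operatorname{span}\{S_jy\}$. Hence the orbit has dimension $r:=\mu-c$.

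Choose $A_1,\dots,A_r\in\mathfrak h'$ with $A_1y,\dots,A_ry$ independent at one such point. These matrices have trace zero. Let $\Omega$ be the set of $y\in\mathbb{C}^N$ at which each of the lists $(A_iy)$ and $(S_jy)$ is independent, and apply Lemma 3.

The identities $(S_jy)^TA_iy=0$ persist for complex $y$. Counting dimensions, we see that for $y\in\Omega$ the equations in (3) hold if and only if
$$\Pi_Wz=\sum_{j=1}^c\lambda_jS_jy \tag{8}$$
for some $\lambda\in\mathbb{C}^c$, which is then unique. Here $\Pi_W$ is the complexified orthogonal projection onto $W$.

So $X$ is the bijective linear image of the set $\widetilde X\subseteq\mathbb{C}^{N+n+2+c}$ defined by (8), $\delta t\ne0$ and $y\in\Omega$. This set has codimension at least $r+c=\mu$. The $\mu$ equations (8) are quadratic, and they are affine for fixed $\lambda$. Lemmas 5, 3(i) and 2 now give
$$2^{r-k-2}\le\deg Z\le\deg X\le\deg\widetilde X\le2^c\binom\mu c\le(14k)^c .$$

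*Conclusion.* It follows that $\mu\le k+2+c+c\log_2(14k)\le(1+\eta)k$ for large $k$. By (7),
$$\beta(P)\le\tfrac12(1+\eta)^2k^2+14\eta k^2+7k .$$
As $\eta$ was arbitrary, this and Theorem 1 prove the estimate for $\beta_k$.

Finally, let $k=\kappa(K_p^n)$, so that $n\le\beta_k(K_p^n)$. By (6), $k\to\infty$ as $n\to\infty$, uniformly in $p$. Hence $n\le(\frac12+o(1))k^2$. Theorem 1 supplies the matching upper bound on $k$. □

**Remark 2** The exact formula of Theorem 2 does not extend to all $p\ne2$. The cone $K_\infty^n$ is isomorphic to a section of $K_\infty^{n-1}\times K_\infty^2$, and $K_\infty^2\cong\mathbb{R}^2_+$. Therefore $\beta_1(K_\infty^n)\ge3$, while the formula would give $2$. We do not know exactly which rational $p$ are exceptional for given $n$ and $k$.

## References

1. V. Blanco and M. Martínez-Antón. On minimal extended representations of generalized power cones. arXiv:2311.10470, 2023.
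2. J. Faraut and A. Korányi. Analysis on Symmetric Cones. Clarendon Press, Oxford, 1994.
3. H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. SIAM Journal on Applied Algebra and Geometry, 2 (2018) 126-139.
4. W. Fulton and J. Harris. Representation Theory: A First Course. Springer, New York, 1991.
5. J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. Mathematics of Operations Research, 38 (2013) 248-264.
6. M.S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. Mathematical Programming, 147 (2014) 155-170.
7. M.S. Gowda and D. Trott. On the irreducibility, Lyapunov rank, and automorphisms of special Bishop-Phelps cones. Journal of Mathematical Analysis and Applications, 419 (2014) 172-184.
8. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. Theoretical Computer Science, 24 (1983) 239-277.
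9. M. Ito and B.F. Lourenço. The automorphism group and the non-self-duality of $p$-cones. Journal of Mathematical Analysis and Applications, 471 (2019) 392-410.
10. Y. Lin, S.B. Lindstrom, B.F. Lourenço, and T.K. Pong. Generalized power cones: optimal error bounds and automorphisms. SIAM Journal on Optimization, 34 (2024) 1316-1340.
11. A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Applied Mathematics and Computation, 24 (1987) 101-113.
12. M. Orlitzky. Tight bounds on Lyapunov rank. Optimization Letters, 16 (2022) 723-728.
13. M. Orlitzky and M.S. Gowda. An improved bound for the Lyapunov rank of a proper cone. Optimization Letters, 10 (2016) 11-17.
14. G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh. Bilinear optimality constraints for the cone of positive polynomials. Mathematical Programming, Series B, 129 (2011) 5-31.
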